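\documentclass[fontsize=10pt,headings=small]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kT}{\kappa_{\mathcal{T}}}
\newcommand{\uloc}{\mathrm{ul}}
\newcommand{\Bes}{\mathrm{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Gabor scattering and two-sided deformation bounds in audio processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

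\begin{document}
\maketitle

\section{Abstract}
\noindent
This paper determines, up to constant factors, how much a given deformation can change the Gabor scattering coefficients of a signal. For harmonic tones, the best stability constant of an envelope change combined with an arbitrary measurable frequency modulation is shown to be equivalent to an explicit sum of three terms. The equivalence is uniform in the pitch and in the number of harmonics, and the modulation need not be small. This improves the stability theorem of Bammer, D\"orfler and Harar beyond what any decoupling argument can give. The lower bound, which allows complex envelopes, comes from a converse to the commutator method: for a Schwartz window and nondegenerate pooling, a linear operator almost preserves the features if and only if it almost commutes with small time-frequency shifts and satisfies a normalization condition on the Gabor atoms. As a further consequence, the stability constant of each time warp with slope at most $1/2$ is found on all Sobolev spaces $H^s$, $0\le s\le1$.

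\section{Introduction}
\noindent
Audio classifiers usually act on features computed from the waveform. These features should change little when a note is played slightly out of tune, with some vibrato, or with a different attack. Mallat's scattering transform \cite{Mallat} is a convolutional network with fixed wavelet filters for which statements of this kind can be proved. It was applied to audio by And\'en and Mallat \cite{AM} and extended to general frames by Wiatowski and B\"olcskei \cite{WB}. Bammer, D\"orfler and Harar \cite{BDH} introduced the version built on Gabor frames, called \emph{Gabor scattering} (GS).

The stability theorem for the GS feature extractor $\Phi$, \cite[Proposition 3]{BDH}, concerns tones and their deformations,
\[
f(t)=\sum_{n=1}^NA_n(t)e^{2\pi in\xi_0t},\qquad
\tilde f(t)=\sum_{n=1}^NA_n\big(t+\sigma(t)\big)\,m_n(t)\,e^{2\pi in\xi_0t},\qquad m_n=e^{2\pi i\tau_n}.
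\]
For an envelope change $\sigma$ alone, it bounds $\|\Phi(\tilde f)-\Phi(f)\|$ by a multiple of $\|\sigma\|_\infty\sum_nC_n$, where $C_n$ is a weighted supremum norm of $A_n'$. For a frequency modulation alone, with $|m_n-1|\le\varepsilon$, the bound is $\varepsilon\sum_n\|A_n\|_2$.\footnote{In \cite{BDH} it is printed with the bound $1/n$ for $\|A_n\|_\infty$ in place of $\|A_n\|_2$. This is justified for envelopes of duration at most one.}

Here we replace these inequalities by a two-sided estimate. For $s>3/2$, Proposition~\ref{prop:main} shows that the best constant $\kT$ in $\|\Phi(\tilde f)-\Phi(f)\|\le\kT(\sum_n\|A_n\|_{H^s}^2)^{1/2}$ satisfies
\begin{equation}\label{eq:intro}
\kT\asymp\|\sigma m\|_\Bes+\sup_{|x|\le1}\|m-m(\cdot-x)\|_\Bes+\xi_0^{-s}\max_{1\le n\le N}\|m_n-m_{n-1}\|_\uloc ,\qquad m_0=1 .
\end{equation}
The norms on the right are local $L^2$-norms, defined in Section~\ref{sec:model}. The constants do not depend on $N$, on $\xi_0\ge1$ or on the deformation. The upper bound needs only some decay of the window. The lower bound is proved for Schwartz windows, under a nondegeneracy condition on the pooling.

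\subsection{Scattering Networks and Deformation Stability}
\noindent
Two methods have been used to prove stability. The \emph{decoupling} technique combines a bound for $\|\tilde f-f\|_2$ with the contractivity of $\Phi$. Besides \cite{BDH}, it underlies the results for band-limited and cartoon functions \cite{WB,GWB}, the deformation bound of Czaja and Li for time-frequency scattering \cite{CL}, and the bounds of Nicola and Trapasso for irregular warps and modulations \cite{NT2}. It cannot detect any invariance created by the network. The \emph{commutator} method \cite{Mallat,NT1} does use the filters, and gives sufficient conditions for stability.

The closest result is due to Getter and Trapasso \cite{GT}, who treat planar wave-packet filter banks without subsampling. For banks of Gabor type, they prove a Lipschitz bound for warps on $H^1$, of the same order as the decoupling bound. They also construct a sequence of warps which excludes any modulus of continuity $o(t^s)$ on $H^s$, so that $H^1$ is the sharp threshold.

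Sharpness in \cite{GT,NT1,NT2} refers to specially constructed deformations. We ask instead for the stability constant of \emph{each given} deformation, in the sampled one-dimensional setting of \cite{BDH}. Proposition~\ref{prop:comm} answers this for all bounded linear operators and shows that commutator bounds are necessary for stability. For the warp $f\mapsto f(\cdot+\tau)$ with $\|\tau'\|_\infty\le1/2$, the constant on $H^s$, $0\le s\le1$, is of order $\min(1,\|\tau\|_\infty)+\osc(\tau)^s$, where $\osc$ is the oscillation at unit scale (Corollary~\ref{cor:warp}). In particular, on $L^2$ the constants of all nonconstant warps, however small, are bounded below by one positive number.

\subsection{Invariance Induced by the Modulus}
\noindent
The idea behind \eqref{eq:intro} is as follows. Suppose that $m_n$ is nearly constant over the length of the window, and that the window separates the harmonics. Then the modulation multiplies each Gabor coefficient by approximately a phase factor, and the modulus removes this factor. The second and third terms in \eqref{eq:intro} measure the failure of these two suppositions.

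The main work is to show that there is no other source of invariance. A priori, the phase factors could depend on the signal, and errors could cancel in the pooling step. We rule out both possibilities in Section~\ref{sec:inv}, and prove in Section~\ref{sec:comm} that the phase factors must vary slowly over the lattice. Tones are treated in Section~\ref{sec:tones}, and examples follow in Section~\ref{sec:ex}.

\section{Materials and Methods}
\subsection{Gabor Scattering}
\noindent
Let $T_xf(t)=f(t-x)$ and $M_\omega f(t)=e^{2\pi i\omega t}f(t)$, and put $\pi(z)=M_\omega T_x$ for $z=(x,\omega)$. For $\lambda$ in the lattice $\Lambda=\alpha\Z\times\beta\Z$ we write $h_\lambda=\pi(\lambda)h$. Throughout, $(g_\lambda)_{\lambda\in\Lambda}$ is a frame for $L^2(\R)$ with upper frame bound at most $1$. The Gabor transform and its $j$-th channel are
\[
Gf=(\langle f,g_\lambda\rangle)_{\lambda\in\Lambda},\qquad G_jf=(\langle f,g_{(\alpha k,\beta j)}\rangle)_{k\in\Z}.
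\]

\begin{Definition}[Feature Extractor]
The first layer consists of the maps $U_1[j]f=|G_jf|$, $j\neq0$. For $\ell\ge2$, given a window $g^{(\ell)}\in\ell^2(\Z)$ and positive integers $\alpha_\ell,J_\ell$, let
\[
U_\ell[j]u(k)=|\langle u,M_{j/J_\ell}T_{\alpha_\ell k}g^{(\ell)}\rangle|,\qquad 1\le j<J_\ell .
\]
The output operators are $P_0=G_0$ and $P_\ell u(q)=(u*\phi_\ell)(a_\ell q)$ for $\ell\ge1$, with output-generating atoms $\phi_\ell$ and positive integers $a_\ell$. We require
\begin{equation}\label{eq:adm}
\|P_\ell u\|^2+\sum_j\|U_{\ell+1}[j]u\|^2\le\|u\|^2,\qquad u\in\ell^2(\Z),\ \ell\ge1 .
\end{equation}
The feature vector $\Phi(f)$ is the family of all sequences $P_\ell U_\ell[j_\ell]\cdots U_1[j_1]f$, $\ell\ge0$, with the $\ell^2$-norm.
\end{Definition}

Inequality \eqref{eq:adm} holds if $P_\ell$ is the unmodulated channel of the next Gabor frame and that frame has upper bound at most $1$. As in \cite{WB}, the output channel is not propagated. Outputs without subsampling, as written in \cite{BDH}, correspond to $a_\ell=1$. We abbreviate $P=P_1$ and $\phi=\phi_1$. The following conditions are assumed only where stated. We write $h^*(l)=\|h\|_{L^\infty[l,l+1]}$.
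\begin{itemize}
\item[(W$_s$)] $\sum_{l\in\Z}(1+|l|)\,g^*(l)<\infty$ and $\sum_{l\in\Z}(1+|l|)^s\,\hat g^*(l)<\infty$.
\item[(P)] The atom $\phi$ is nonnegative and finitely supported. The matrix $P_{qk}=\phi(a_1q-k)$ has no zero column and no two proportional columns.
\end{itemize}

\begin{Remark}
Schwartz windows satisfy \textup{(W$_s$)} for all $s$, and the Hann window does so for $s<2$. If $a_1=1$, every finitely supported $\phi\ge0$, $\phi\ne0$, satisfies \textup{(P)}, since the columns have different supports. For general $a_1$, it suffices that $\phi$ be positive and strictly log-concave on an interval of at least $2a_1$ integers and zero elsewhere, as is the case for a sampled Hann window of that length. Indeed, each column then has two consecutive positive entries, and $\phi(k+a_1)/\phi(k)$ is strictly decreasing where both terms are positive.
\end{Remark}

The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, depend only on $g,\alpha,\beta,P$ and an exponent $s\ge0$, unless stated otherwise. An \emph{$s$-moderate weight} is a function $w$ on $\R$ with $\inf w>0$ and $w(\omega+\nu)\le(1+|\nu|)^sw(\omega)$. We stress that the constants do not depend on $w$. Let $H_w$ be the Hilbert space with norm $\|f\|_w=\|w\hat f\|_2$. The choice $w(\omega)=(1+|\omega|)^s$ defines $H^s$. Writing $w(z)=w(\omega)$ for $z=(x,\omega)$, we have
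\begin{equation}\label{eq:shift}
\|\pi(z)f\|_w\le(1+|z|)^s\|f\|_w,\qquad\|\pi(z)h\|_w\le w(z)\|h\|_{H^s}.
\end{equation}

\begin{Definition}[Stability Constant, Phase Mask]
The stability constant of a bounded linear operator $D:H_w\to L^2(\R)$ is
\[
\kappa_w(D)=\sup_{f\neq0}\frac{\|\Phi(Df)-\Phi(f)\|}{\|f\|_w}.
\]
Let $\T_\lambda=\{1\}$ for $\lambda\in\alpha\Z\times\{0\}$, and let $\T_\lambda$ be the unit circle for all other $\lambda\in\Lambda$. A phase mask is a sequence $d=(d_\lambda)$ with $d_\lambda\in\T_\lambda$. It acts on $\ell^2(\Lambda)$ by multiplication.
\end{Definition}

\begin{Lemma}\label{lem:basic}
For $f,h\in L^2(\R)$ and every phase mask $d$,
\begin{equation}\label{eq:sandwich}
\|G_0(h-f)\|^2+\sum_{j\ne0}\big\|P(|G_jh|-|G_jf|)\big\|^2\le\|\Phi(h)-\Phi(f)\|^2\le\|Gh-dGf\|^2 .
\end{equation}
In particular, $\Phi$ is contractive. Under \textup{(P)}, we also have $\|\Phi(h)\|\gtrsim\|h\|_2$.
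\end{Lemma}

\begin{proof}
The left-hand side is the contribution of the outputs with $\ell\le1$. For the second inequality we argue as in \cite{Mallat,WB}. Applied to $u-v$, inequality \eqref{eq:adm} gives
\[
\|P_\ell u-P_\ell v\|^2+\sum_j\|U_{\ell+1}[j]u-U_{\ell+1}[j]v\|^2\le\|u-v\|^2 .
\]
By iteration, the paths starting in channel $j\ne0$ contribute at most $\||G_jh|-|G_jf|\|^2$. Now use $||x|-|y||\le|x-d_\lambda y|$. Finally, (P) gives $\|Pu\|^2\ge\sum_{q,k}P_{qk}^2u(k)^2\gtrsim\|u\|^2$ for $u\ge0$. Taking $f=0$, we get $\|\Phi(h)\|\gtrsim\|Gh\|\gtrsim\|h\|_2$.
\end{proof}

\begin{Lemma}\label{lem:bessel}
For $b>0$, $y\in\R$ and $F,h\in L^2(\R)$,
\begin{equation}\label{eq:sampling}
\Big(\sum_{j\in\Z}|\langle F,M_{bj}T_yh\rangle|^2\Big)^{1/2}\le C_b\sum_{l\in\Z}h^*(l)\,\|F\|_{L^2(y+l+[0,1])},
\end{equation}
with $C_b$ depending only on $b$. If $w\equiv1$, or if $w$ is $s$-moderate and \textup{(W$_s$)} holds, then $\|wGf\|\lesssim\|f\|_w$.
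\end{Lemma}

\begin{proof}
Split the integral into the intervals $y+l+[0,1]$, and each of these into $\lceil b\rceil$ pieces of length at most $1/b$. Bessel's inequality on each piece gives \eqref{eq:sampling}. For $w\equiv1$, the second claim is the upper frame bound. Otherwise we apply \eqref{eq:sampling} to $\hat f$ and $\hat g$, with $b=\alpha$ and $y=\beta j$:
\[
w(\beta j)\|G_jf\|\lesssim\sum_l(2+|l|)^s\,\hat g^*(l)\,\|w\hat f\|_{L^2(\beta j+l+[0,1])}.
\]
Minkowski's inequality in $j$ completes the proof.
\end{proof}

We also use the following standard facts, see \cite{Gro}. If $h,\tilde h$ are Schwartz functions, then $\langle h,\pi(z)\tilde h\rangle$ decays faster than any power of $|z|$, and $(h_\lambda)_{\lambda\in\Lambda}$ is a Bessel sequence. The inversion formula for the short-time Fourier transform gives
\begin{equation}\label{eq:inversion}
\langle f,h\rangle\,h=\int_{\R^2}\langle h,\pi(z)h\rangle\,\pi(z)f\,dz .
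\end{equation}
Finally, if the frame window $g$ is a Schwartz function, then so is its canonical dual window $\gamma$, by a theorem of Janssen \cite{Janssen}.

\subsection{Musical Signal Model}\label{sec:model}
\noindent
Fix $N\in\mathbb N$ and a fundamental frequency $\xi_0\ge1$, and put $e_n(t)=e^{2\pi in\xi_0t}$. For envelopes $A=(A_1,\dots,A_N)$ in $\mathcal C_c^\infty(\R)$, let $\|A\|_s^2=\sum_n\|A_n\|_{H^s}^2$. We allow complex envelopes, so that each harmonic carries its own phase.

Let $\sigma,\tau_1,\dots,\tau_N$ be real measurable functions with $|\sigma|\le1/2$. Put $m_n=e^{2\pi i\tau_n}$, $m=(m_1,\dots,m_N)$ and $m_0=1$. The tone, the modulated tone and the fully deformed tone are
\[
\fS A=\sum_{n=1}^Ne_nA_n,\qquad\fD_0A=\sum_{n=1}^Nm_ne_nA_n,\qquad\fD A=\sum_{n=1}^Nm_ne_nA_n(\cdot+\sigma).
\]
The quantity to be determined is
\[
\kT=\sup_{A\ne0}\frac{\|\Phi(\fD A)-\Phi(\fS A)\|}{\|A\|_s}.
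\]
For a function $h$ and a family of functions $u=(u_1,\dots,u_N)$, we define
\begin{gather*}
\osc(h)=\sup_{|x|\le1}\|h-T_xh\|_\infty,\qquad\|h\|_\uloc=\sup_{y\in\R}\|h\|_{L^2[y,y+1]},\\
\|u\|_\Bes=\sup_{y\in\R}\ \sup_{c\in\CC^N,\,|c|=1}\Big\|\sum_nc_nu_ne_n\Big\|_{L^2[y,y+1]}.
\end{gather*}
Thus $\|u\|_\Bes^2$ is the best common Bessel bound of the functions $u_ne_n$ on unit intervals, and $\max_n\|u_n\|_\uloc\le\|u\|_\Bes\le(\sum_n\|u_n\|_\uloc^2)^{1/2}$. The norm $\|\cdot\|_\Bes$ is translation invariant, since $T_xe_n$ is a unimodular multiple of $e_n$. Dividing a shift into steps of length at most one therefore gives, for all $x\in\R$,
\begin{equation}\label{eq:steps}
\|h-T_xh\|_\infty\le(1+|x|)\osc(h),\qquad\|u-T_xu\|_\Bes\le(1+|x|)\sup_{|x'|\le1}\|u-T_{x'}u\|_\Bes .
\end{equation}

\section{Theoretical Results}
\subsection{Gabor Scattering under Linear Deformations}
\subsubsection{Invariance}\label{sec:inv}
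\noindent
We first show that every approximate linear invariance of GS is given by a single phase mask. The proof tests the network with random signals. By a \emph{Gaussian variable} we mean an element of the closed complex linear span of a fixed sequence of independent standard complex normal variables, and we write $\|X\|^2=\E|X|^2$. A finite family $(Y_k)$ is \emph{$\theta$-nondegenerate}, where $\theta>0$, if
\[
\Big\|\sum_kc_kY_k\Big\|^2\ge\theta\,|c|^2\sum_k\|Y_k\|^2\qquad\text{for all complex vectors }c .
\]
The first lemma is a stable form of the classical description of the isometries of $\ell^1$.

\begin{Lemma}[Sums of Moduli]\label{lem:moduli}
Let $X_1,\dots,X_K,Y_1,\dots,Y_K$ be Gaussian variables, with $(Y_k)$ $\theta$-nondegenerate. There are a permutation $p$ and unimodular numbers $d_k$ such that
\[
\sum_k\|X_k-d_kY_{p(k)}\|^2\le C_{K,\theta}\,\Big\|\sum_k|X_k|-\sum_k|Y_k|\Big\|^2 ,
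\]
where $C_{K,\theta}$ depends only on $K$ and $\theta$.
\end{Lemma}

\begin{proof}
The case $Y=0$ is clear, so we normalize $\sum_k\|Y_k\|^2=1$. Write $X=\mathsf X\zeta$ and $Y=\mathsf Y\zeta$, where $\zeta$ is standard normal in $\CC^{2K}$ and $\mathsf X,\mathsf Y$ are $K\times2K$ matrices. Matrices carry the Frobenius norm. The admissible $\mathsf Y$ form a compact set of surjective matrices. Call a product of a permutation matrix and a unitary diagonal matrix \emph{monomial}, and put
\[
\Delta(\mathsf X,\mathsf Y)^2=\E\big(|\mathsf X\zeta|_1-|\mathsf Y\zeta|_1\big)^2,\qquad\eta(\mathsf X,\mathsf Y)=\min_{\mathsf V\text{ monomial}}\|\mathsf X-\mathsf V\mathsf Y\|,
\]
where $|\cdot|_1$ is the $\ell^1$-norm. If the lemma fails, there are pairs $(\mathsf X_n,\mathsf Y_n)$ with $\eta_n>n\Delta_n$. Multiplying $\mathsf Y_n$ by a monomial matrix, we may assume that $\mathsf X_n=\mathsf Y_n+\eta_n\mathsf H_n$ with $\|\mathsf H_n\|=1$. By minimality with respect to the phases, corresponding rows of $\mathsf H_n$ and $\mathsf Y_n$ have real inner products. Since $\Delta_n\ge\|\mathsf X_n\|-\sqrt K\ge\eta_n-1-\sqrt K$, the $\eta_n$ are bounded. We pass to a subsequence along which $(\mathsf Y_n,\mathsf H_n,\eta_n)\to(\mathsf Y,\mathsf H,\eta)$.

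\textit{Step 1}: We show that $\eta=0$. For $\mathsf X=\mathsf Y+\eta\mathsf H$, continuity gives $\eta(\mathsf X,\mathsf Y)=\eta$ and $\Delta(\mathsf X,\mathsf Y)=0$. Hence $|\mathsf X\zeta|_1=|\mathsf Y\zeta|_1$ for all $\zeta$. As $\mathsf Y$ is surjective, $\mathsf X=\mathsf V\mathsf Y$ for a linear isometry $\mathsf V$ of $(\CC^K,|\cdot|_1)$. Such an isometry permutes the extreme points of the unit ball, so it is monomial. Thus $\eta=0$.

\textit{Step 2}: We show that $\mathsf H=0$, which is a contradiction. Suppose that $(\mathsf Y\zeta)_k=r_ku_k$ with $r_k>0$ and $|u_k|=1$ for all $k$. Then
\[
\frac{|\mathsf X_n\zeta|_1-|\mathsf Y_n\zeta|_1}{\eta_n}\longrightarrow\sum_k\re\big(\bar u_k(\mathsf H\zeta)_k\big).
\]
By Fatou's lemma the limit vanishes almost everywhere, and by continuity it vanishes for every such $\zeta$. All values of $r_k$ and $u_k$ occur. Adding an element of $\ker\mathsf Y$ to $\zeta$ shows that $\mathsf H$ vanishes on $\ker\mathsf Y$, so $\mathsf H=\mathsf B\mathsf Y$ for a square matrix $\mathsf B$. Varying the $r_l$ gives
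\[
\re\mathsf B_{ll}+\sum_{k\ne l}\re(\bar u_k\mathsf B_{kl}u_l)=0\qquad\text{for each }l .
\]
Varying the $u_k$ now shows that $\mathsf B$ is diagonal and purely imaginary. But corresponding rows of $\mathsf H$ and $\mathsf Y$ have real inner products, so the $\mathsf B_{ll}$ are real. Hence $\mathsf B=0$.
\end{proof}

From now on, $L$ denotes the diameter of the support of $\phi$. The next lemma removes the pooling.

\begin{Lemma}[Pooling]\label{lem:pool}
Assume \textup{(P)}. Let $X_k,Y_k$, $k\in\Z$, be Gaussian variables such that $(Y_k)_{k\in I}$ is $\theta$-nondegenerate for every interval $I$ of $3L+1$ integers. Then, with $C_{P,\theta}$ depending only on $P$ and $\theta$,
\[
\sum_k\min_{|d|=1}\|X_k-dY_k\|^2\le C_{P,\theta}\sum_q\delta_q^2,\qquad\delta_q=\Big\|\sum_kP_{qk}\big(|X_k|-|Y_k|\big)\Big\| .
\]
\end{Lemma}

\begin{proof}
In this proof, constants depend on $P$ and $\theta$. Let $W_q=\{k:P_{qk}>0\}$. We apply Lemma~\ref{lem:moduli} to $P_{qk}X_k$ and $P_{qk}Y_k$, $k\in W_q$. The latter family is nondegenerate, with a constant depending only on $\phi$ and $\theta$. We obtain a permutation $p_q$ of $W_q$ and unimodular numbers $d_{qk}$ with
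\begin{equation}\label{eq:perm}
\|X_k-d_{qk}r_{qk}Y_{p_q(k)}\|\le C_1\delta_q,\qquad r_{qk}=P_{q,p_q(k)}/P_{qk},\qquad k\in W_q .
\end{equation}
The $r_{qk}$ belong to the finite set of quotients of positive values of $\phi$. Let $\rho>0$ be a lower bound for these quotients and for the distances between distinct ones.

Fix $q$. Call $q'$ a neighbour of $q$ if $W_{q'}$ meets $W_q$, and let $\delta_q^*$ be the largest $\delta_{q'}$ among the at most $2L+1$ neighbours. Choose an interval $I$ of $3L+1$ integers containing all these $W_{q'}$, and put $y^2=\sum_{k\in I}\|Y_k\|^2$. We claim that
\begin{equation}\label{eq:claim}
\min_{|d|=1}\|X_k-dY_k\|\le C_2\delta_q^*,\qquad k\in W_q .
\end{equation}
If $\rho\sqrt\theta\,y\le2C_1\delta_q^*$, this follows from \eqref{eq:perm} and the triangle inequality.

Suppose instead that $\rho\sqrt\theta\,y>2C_1\delta_q^*$. For $k\in W_q\cap W_{q'}$, inequality \eqref{eq:perm} gives
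\[
\|d_{qk}r_{qk}Y_{p_q(k)}-d_{q'k}r_{q'k}Y_{p_{q'}(k)}\|<\rho\sqrt\theta\,y .
\]
Nondegeneracy on $I$ forces $p_{q'}(k)=p_q(k)$ and $r_{q'k}=r_{qk}$. Therefore
\[
P_{q',p_q(k)}=r_{qk}P_{q'k}\qquad\text{whenever }k\in W_q\text{ and }P_{q'k}>0 .
\]
In particular, the support of column $k$ is contained in that of column $p_q(k)$. Following the cycle of $p_q$ through $k$, we see that the two supports are equal. The two columns are thus proportional, and (P) gives $p_q(k)=k$. Now \eqref{eq:claim} is contained in \eqref{eq:perm}.

The sets $W_q$ cover $\Z$, so it remains to square \eqref{eq:claim} and sum over $k\in W_q$ and $q$.
\end{proof}

\begin{Proposition}[Phase Masks]\label{prop:mask}
Assume \textup{(P)}. Let $w\equiv1$, or let $w$ be $s$-moderate and assume \textup{(W$_s$)}. For every bounded linear $D:H_w\to L^2(\R)$ there is a phase mask $d$ such that
\[
\kappa_w(D)\le\|GD-dG\|_{H_w\to\ell^2}\le C\,\kappa_w(D).
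\]
\end{Proposition}

\begin{Remark}
On $L^2(\R)$ this holds for every Gabor frame. For an orthonormal basis without pooling, it is close to the theorem of Oikhberg and Tradacete \cite{OT} that almost band preserving operators are near band preserving ones. Step~1 below adapts the iteration of Rubio de Francia \cite{RdF}. Step~3 is the separation argument familiar from factorization theory \cite{Pisier}.
\end{Remark}

\begin{proof}
The first inequality holds for every mask, by \eqref{eq:sandwich}. We prove the second and write $\kappa=\kappa_w(D)$. For a countable indexed family $\cF$ in $H_w$, put $|\cF|=\sum_{f\in\cF}\|f\|_w^2$.

\textit{Step 1}: We enlarge a given family so that it becomes nondegenerate. A \emph{segment} is a set $I=\{(\alpha k,\beta j):k_0\le k\le k_0+3L\}$. The translates $T_{\alpha k}g$, $0\le k\le3L$, are linearly independent, because a nonzero trigonometric polynomial vanishes only on a null set. By density, they have a biorthogonal system of Schwartz functions. Applying $\pi(\alpha k_0,\beta j)$ to this system and using \eqref{eq:shift}, we obtain functions $h^{I,\lambda}$ with
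\[
\langle h^{I,\lambda},g_\mu\rangle=\delta_{\lambda\mu},\qquad\|h^{I,\lambda}\|_w\lesssim w(\lambda),\qquad\lambda,\mu\in I .
\]
For $\theta>0$ and $|\cF|<\infty$, define
\[
\mathcal E_I(\cF)=\sum_{f\in\cF}\sum_{\mu\in I}|\langle f,g_\mu\rangle|^2,\qquad\cF'=\Big(\sqrt{\theta\,\mathcal E_I(\cF)}\;h^{I,\lambda}\Big)_{I,\ \lambda\in I}.
\]
Each lattice point lies in $3L+1$ segments, and $w$ is constant on each segment. Hence Lemma~\ref{lem:bessel} gives $|\cF'|\lesssim\theta\sum_{f\in\cF}\|wGf\|^2\lesssim\theta|\cF|$. We fix $\theta$, independently of $\cF$ and $w$, so that $|\cF'|\le\frac12|\cF|$.

Let $\cF^*$ be the disjoint union of $\cF,\cF',\cF'',\dots$, so that $|\cF^*|\le2|\cF|$. For every segment $I$ and $c\in\CC^I$, biorthogonality gives
\[
\sum_{f\in\cF'}\Big|\sum_{\mu\in I}c_\mu\langle f,g_\mu\rangle\Big|^2\ge\theta|c|^2\mathcal E_I(\cF).
\]
Adding the corresponding inequalities for all iterates, we arrive at
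\begin{equation}\label{eq:nondeg}
\sum_{f\in\cF^*}\Big|\sum_{\mu\in I}c_\mu\langle f,g_\mu\rangle\Big|^2\ge\theta|c|^2\mathcal E_I(\cF^*).
\end{equation}

\textit{Step 2}: We find a mask for a given finite family $\cF$. Let $F=\sum_{f\in\cF^*}\zeta_ff$ with independent standard complex normal $\zeta_f$. The series converges in mean square in $H_w$, and $\E\|F\|_w^2\le2|\cF|$. Put $X_\lambda=\langle DF,g_\lambda\rangle$ and $Y_\lambda=\langle F,g_\lambda\rangle$. By \eqref{eq:nondeg}, the $Y_\lambda$ are $\theta$-nondegenerate on each segment. We apply Lemma~\ref{lem:pool} in each channel $j\ne0$, and then the first inequality in \eqref{eq:sandwich}:
\[
\sum_\lambda\min_{d_\lambda\in\T_\lambda}\|X_\lambda-d_\lambda Y_\lambda\|^2\lesssim\E\|\Phi(DF)-\Phi(F)\|^2\le2\kappa^2|\cF| .
\]
Now $\|X_\lambda-d_\lambda Y_\lambda\|^2=\sum_{f\in\cF^*}|\langle Df,g_\lambda\rangle-d_\lambda\langle f,g_\lambda\rangle|^2$, and $\cF^*$ contains $\cF$. So there is a mask $d$, depending on $\cF$, with
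\begin{equation}\label{eq:finite}
\sum_{f\in\cF}\|GDf-dGf\|^2\le C_0\kappa^2\sum_{f\in\cF}\|f\|_w^2 .
\end{equation}

\textit{Step 3}: We remove the dependence on $\cF$. The set $\mathcal K=\prod_\lambda\operatorname{conv}\T_\lambda$ is convex and compact in the product topology. For $f\in H_w$, the function
\[
\Psi_f(d)=\|GDf\|^2+\|Gf\|^2-2\re\langle GDf,dGf\rangle-C_0\kappa^2\|f\|_w^2
\]
is affine and continuous on $\mathcal K$. Given $f_1,\dots,f_n$, the compact convex set $\{(\Psi_{f_l}(d))_{l\le n}:d\in\mathcal K\}$ meets $(-\infty,0]^n$. Otherwise, separation would give $t_l\ge0$ with $\sum_lt_l\Psi_{f_l}>0$ on $\mathcal K$, contradicting \eqref{eq:finite} for the family $(\sqrt{t_l}f_l)_{l\le n}$. By compactness, some $\tilde d\in\mathcal K$ satisfies $\Psi_f(\tilde d)\le0$ for all $f$.

Write $\tilde d_\lambda=r_\lambda d_\lambda$ with $r_\lambda\in[0,1]$ and $d_\lambda\in\T_\lambda$. For $x,y\in\CC$,
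\[
|x|^2+|y|^2-2r_\lambda\re(x\,\overline{d_\lambda y})=r_\lambda|x-d_\lambda y|^2+(1-r_\lambda)(|x|^2+|y|^2)\ge\tfrac12|x-d_\lambda y|^2 .
\]
Consequently $\|GDf-dGf\|^2\le2C_0\kappa^2\|f\|_w^2$ for all $f\in H_w$.
\end{proof}

\subsubsection{Commutators}\label{sec:comm}
\noindent
In this section $g$ is a Schwartz function. We show that the mask of Proposition~\ref{prop:mask} varies slowly. This requires that the frame does not fall apart into independent pieces.

\begin{Lemma}[Connectedness]\label{lem:conn}
The set $\Sigma=\{\mu\in\Lambda:\langle\gamma,g_\mu\rangle\ne0\}$ generates the group $\Lambda$.
\end{Lemma}

\begin{Remark}
This is a statement of Balian--Low type, since $\Sigma=\{0\}$ for a Riesz basis. The use of position and momentum operators in this context goes back to Battle \cite{Battle}. For the topological nature of the Balian--Low obstruction, see \cite{Luef}.
\end{Remark}

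\begin{proof}
Otherwise $\Sigma$ lies in a subgroup $\Lambda'$ of finite index $p\ge2$. For each coset $r\in\Lambda/\Lambda'$, put $E_rf=\sum_{\lambda\in r}\langle f,g_\lambda\rangle\gamma_\lambda$. These operators add up to the identity. Moreover $E_rE_{r'}=0$ for $r\ne r'$, because $|\langle\gamma_\lambda,g_\mu\rangle|=|\langle\gamma,g_{\mu-\lambda}\rangle|$. So they are complementary projections, and $\pi(\lambda)E_r\pi(\lambda)^{-1}=E_{r+\lambda}$ for $\lambda\in\Lambda$.

Let $\mathcal B$ be the Hilbert space of all $f\in L^2$ with $tf,f'\in L^2$. Expansion in Hermite functions shows that $\mathcal B$ embeds compactly in $L^2$, and that $Z=t+\frac{d}{dt}$ maps $\mathcal B$ onto $L^2$ with one-dimensional kernel. Thus $Z$ has Fredholm index $1$.

If $V$ is multiplication by $t$ or the operator $\frac1{2\pi i}\frac d{dt}$, then $V\pi(\lambda)=\pi(\lambda)(V+v_\lambda)$ with a real number $v_\lambda$. For Schwartz functions $f$, it follows that
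\[
[V,E_r]f=\sum_{\lambda\in r}\Big(\langle f,g_\lambda\rangle(V\gamma)_\lambda-\langle f,(Vg)_\lambda\rangle\gamma_\lambda\Big).
\]
The right-hand side defines a bounded operator on $L^2$. Hence $E_r$ is bounded on $\mathcal B$, and $Z-\sum_rE_rZE_r=\sum_r[Z,E_r]E_r$ is compact from $\mathcal B$ to $L^2$. The blocks $Z_r=E_rZ:E_r\mathcal B\to E_rL^2$ are therefore Fredholm, and their indices add up to $1$.

On the other hand, $\pi(\lambda)$ maps $E_r\mathcal B$ onto $E_{r+\lambda}\mathcal B$ and $E_rL^2$ onto $E_{r+\lambda}L^2$. The difference $\pi(\lambda)^{-1}Z_{r+\lambda}\pi(\lambda)-Z_r$ is a multiple of the compact embedding. So all $p$ blocks have the same index, and $p$ divides $1$, which is impossible.
\end{proof}

\begin{Lemma}[Slow Variation]\label{lem:slow}
Let $w$ be $s$-moderate, and let $\|GD-dG\|_{H_w\to\ell^2}\le\epsilon$ for an operator $D:H_w\to L^2(\R)$ and a phase mask $d$. Then
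\[
|d_\mu-d_\lambda|\lesssim\epsilon\,w(\lambda)(1+|\mu-\lambda|)^{s+1},\qquad\lambda,\mu\in\Lambda .
\]
\end{Lemma}

\begin{Remark}
The passage from $d$ to $\bar d$ in Step~2 is a discrete relative of the Berger--Coburn phenomenon for Hankel operators \cite{BC}. Here it follows from $|d|=1$.
\end{Remark}

\begin{proof}
Let $Q$ be the orthogonal projection of $\ell^2(\Lambda)$ onto the range of $G$, let $Q^\perp$ be the complementary projection, and let $\delta_\lambda$ be the unit vectors. Then $Q\delta_\lambda=G\gamma_\lambda$, so $|Q_{\mu\lambda}|=|\langle\gamma,g_{\mu-\lambda}\rangle|$ decays rapidly in $\mu-\lambda$. Since $Q^\perp GD=0$, the hypothesis and \eqref{eq:shift} give
\begin{equation}\label{eq:hankel}
\|Q^\perp dQ\delta_\lambda\|\le\epsilon\|\gamma_\lambda\|_w\lesssim\epsilon\,w(\lambda).
\end{equation}
As $Q$ is self-adjoint, $\Sigma=-\Sigma$. By Lemma~\ref{lem:conn}, a finite symmetric set $\Sigma_0\subset\Sigma$ generates $\Lambda$. Any two points $\lambda,\mu$ are joined by a chain of at most $C|\mu-\lambda|$ steps from $\Sigma_0$. Along this chain, $w\lesssim w(\lambda)(1+|\mu-\lambda|)^s$.

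\textit{Step 1}: Using $Q_{\lambda\lambda}=\sum_\mu|Q_{\mu\lambda}|^2$, we compute
\[
2\re\big(\bar d_\lambda\langle Q^\perp dQ\delta_\lambda,\delta_\lambda\rangle\big)=2\re\sum_\mu(1-\bar d_\lambda d_\mu)|Q_{\mu\lambda}|^2=\sum_\mu|d_\mu-d_\lambda|^2|Q_{\mu\lambda}|^2 .
\]
By \eqref{eq:hankel}, we have $|d_\mu-d_\lambda|^2\lesssim\epsilon w(\lambda)$ if $\mu-\lambda\in\Sigma_0$. The triangle inequality along chains gives the preliminary bound
\begin{equation}\label{eq:sqrt}
|d_\mu-d_\lambda|^2\lesssim\epsilon\,w(\lambda)(1+|\mu-\lambda|)^{s+2},\qquad\lambda,\mu\in\Lambda .
\end{equation}

\textit{Step 2}: We multiply the identity $d_\lambda\bar d=2-\bar d_\lambda d-|d-d_\lambda|^2$ by the sequence $Q\delta_\lambda$ and apply $Q^\perp$. The first term on the right disappears. The second is controlled by \eqref{eq:hankel}, and the third by \eqref{eq:sqrt} and the decay of $Q_{\mu\lambda}$. Hence
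\begin{equation}\label{eq:hankel2}
\|Q^\perp\bar dQ\delta_\lambda\|\lesssim\epsilon\,w(\lambda).
\end{equation}

\textit{Step 3}: Since $dQ-Qd=Q^\perp dQ-QdQ^\perp$, we have
\[
(d_\mu-d_\lambda)Q_{\mu\lambda}=\langle Q^\perp dQ\delta_\lambda,\delta_\mu\rangle-\langle\delta_\lambda,Q^\perp\bar dQ\delta_\mu\rangle .
\]
By \eqref{eq:hankel} and \eqref{eq:hankel2}, $|d_\mu-d_\lambda|\lesssim\epsilon w(\lambda)$ if $\mu-\lambda\in\Sigma_0$. A second summation along chains proves the lemma.
\end{proof}

For a bounded linear operator $D:H_w\to L^2(\R)$, we now put
\[
\Gamma_w(D)=\sup_{|z|\le1}\big\|[\pi(z),D]\big\|_{H_w\to L^2},\qquad b_\lambda=\frac{\langle Dg_\lambda,g_\lambda\rangle}{\|g\|_2^2},\qquad\iota_w(D)=\sup_{\lambda\in\Lambda}\frac{\dist(b_\lambda,\T_\lambda)}{w(\lambda)} .
\]

\begin{Proposition}[Linear Deformations]\label{prop:comm}
Let $g$ be a Schwartz function and assume \textup{(P)}. For every $s$-moderate weight $w$ and every bounded linear $D:H_w\to L^2(\R)$,
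\[
\kappa_w(D)\asymp\Gamma_w(D)+\iota_w(D).
\]
\end{Proposition}

\begin{Remark}
The term $\Gamma_w$ does not involve the network. The term $\iota_w$ is a normalization, needed because every multiple of the identity has $\Gamma_w=0$. The upper bound does not use \textup{(P)}. The lower bound fails without a condition on $g$. For example, if $(g_\lambda)$ is an orthonormal basis, changing the sign of one coefficient in a channel $j\ne0$ gives $\kappa_w=0$ and $\Gamma_w>0$.
\end{Remark}

\begin{proof}
\textit{Step 1}: We prove the upper bound. For $z\ne0$ and $n=\lceil|z|\rceil$, the operator $\pi(z)$ is a unimodular multiple of $\pi(z/n)^n$. Telescoping and \eqref{eq:shift} give
\[
\|[\pi(z),D]f\|_2\le(1+|z|)^{s+1}\Gamma_w(D)\|f\|_w .
\]
We use \eqref{eq:inversion} with $h=g_\lambda$, once for $Df$ and once for $f$. In the second case the integral converges in $H_w$, so we may apply $D$ under the integral sign. Subtracting and pairing with $g_\lambda$, we obtain
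\[
\|g\|_2^2\big(\langle Df,g_\lambda\rangle-b_\lambda\langle f,g_\lambda\rangle\big)=\int_{\R^2}\langle g_\lambda,\pi(z)g_\lambda\rangle\,\big\langle[\pi(z),D]f,g_\lambda\big\rangle\,dz .
\]
The first factor of the integrand has modulus $|\langle g,\pi(z)g\rangle|$. By Minkowski's inequality and the upper frame bound,
\[
\|GDf-bGf\|\lesssim\int_{\R^2}|\langle g,\pi(z)g\rangle|\,\|[\pi(z),D]f\|_2\,dz\lesssim\Gamma_w(D)\|f\|_w .
\]
Let $d_\lambda$ be a point of $\T_\lambda$ nearest to $b_\lambda$. Lemma~\ref{lem:bessel} gives $\|(b-d)Gf\|\lesssim\iota_w(D)\|f\|_w$, and \eqref{eq:sandwich} yields the upper bound.

\textit{Step 2}: We prove the lower bound. Let $\kappa=\kappa_w(D)$, take $d$ from Proposition~\ref{prop:mask}, and put $E=GD-dG$. For $|z|\le1$, define $R_zc=G\pi(z)\sum_\lambda c_\lambda\gamma_\lambda$. These operators are uniformly bounded on $\ell^2(\Lambda)$ and satisfy $G\pi(z)=R_zG$. Hence
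\[
G[\pi(z),D]=R_zE-E\pi(z)+[R_z,d]\,G .
\]
The first two terms have norm $\lesssim\kappa$. The matrix of $[R_z,d]$ has the entries $(d_\lambda-d_\mu)\langle\pi(z)\gamma_\lambda,g_\mu\rangle$. By Lemma~\ref{lem:slow}, they are bounded by $C\kappa\,w(\lambda)(1+|\mu-\lambda|)^{-3}$. Young's inequality and Lemma~\ref{lem:bessel} give $\|[R_z,d]Gf\|\lesssim\kappa\|wGf\|\lesssim\kappa\|f\|_w$. By the lower frame bound, $\Gamma_w(D)\lesssim\kappa$.

Finally, the lower frame bound, \eqref{eq:shift} and Lemma~\ref{lem:slow} give
\[
\|Dg_\lambda-d_\lambda g_\lambda\|_2\lesssim\|Eg_\lambda\|+\|(d-d_\lambda)Gg_\lambda\|\lesssim\kappa\,w(\lambda).
\]
Thus $|b_\lambda-d_\lambda|\lesssim\kappa w(\lambda)$, and so $\iota_w(D)\lesssim\kappa$.
\end{proof}

\subsection{Deformation Stability for Music Signals}\label{sec:tones}
\noindent
We return to the model of Section~\ref{sec:model} and treat the two kinds of deformation in turn. Fix $\chi\in\mathcal C_c^\infty(\R)$ with $\chi=1$ on $[-4,4]$, and put $\varepsilon=\max_n\|m_n-1\|_\infty\le2$. The three terms in \eqref{eq:intro} are
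\[
\Theta_1=\|\sigma m\|_\Bes,\qquad\Theta_2=\sup_{|x|\le1}\|m-T_xm\|_\Bes,\qquad\Theta_3=\xi_0^{-s}\max_{1\le n\le N}\|m_n-m_{n-1}\|_\uloc .
\]

\begin{Lemma}[Envelope Changes]\label{lem:env}
We have $\|\fD A-\fD_0A\|_2\le\sqrt2\,\|\sigma\|_\infty\sum_n\|A_n'\|_2$. If $s>3/2$, then also
\begin{equation}\label{eq:mult}
\|\fD A-\fD_0A\|_2\lesssim\Theta_1\|A\|_s,\qquad\Big\|\sum_nu_ne_nA_n\Big\|_2\lesssim\|u\|_\Bes\|A\|_s\quad\text{for every family }u .
\end{equation}
\end{Lemma}

\begin{proof}
With $\eta=\|\sigma\|_\infty$, we have $|A_n(t+\sigma(t))-A_n(t)|^2\le\eta\int_{-\eta}^\eta|A_n'(t+x)|^2dx$. Integration in $t$ gives the first claim.

Let $c_n(y,\cdot)$ be the Fourier transform of $A_nT_y\chi$, and let $c=(c_1,\dots,c_N)$. By Plancherel's theorem, $\int|c_n(y,\nu)|^2dy=(|\hat A_n|^2*|\hat\chi|^2)(\nu)$. Therefore
\begin{equation}\label{eq:local}
\iint|c(y,\nu)|^2(1+|\nu|)^{2s}\,d\nu\,dy\lesssim\|A\|_s^2 .
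\end{equation}
For $t\in[y,y+1]$, Fourier inversion gives
\[
(\fD A-\fD_0A)(t)=\int e^{2\pi i\nu t}\big(e^{2\pi i\nu\sigma(t)}-1\big)\sum_nc_n(y,\nu)m_n(t)e_n(t)\,d\nu .
\]
As $|e^{2\pi i\nu\sigma}-1|\le2\pi|\nu\sigma|$, the norm of this function in $L^2[y,y+1]$ is at most $2\pi\Theta_1\int|\nu||c(y,\nu)|\,d\nu$. We apply the Cauchy--Schwarz inequality, noting that $\int\nu^2(1+|\nu|)^{-2s}d\nu<\infty$. Squaring, integrating in $y$ and using \eqref{eq:local} proves the first part of \eqref{eq:mult}. The second part is proved in the same way, with $u$ in place of $m$ and without the factor $e^{2\pi i\nu\sigma}-1$.
\end{proof}

\begin{Lemma}[Frequency Modulation]\label{lem:fm}
Let $s\ge0$ and assume \textup{(W$_s$)}. Then
\[
\|\Phi(\fD_0A)-\Phi(\fS A)\|\lesssim\sum_n\Big(\osc(m_n)\|A_n\|_2+\varepsilon\,\xi_0^{-s}\|A_n\|_{H^s}\Big).
\]
If $s>3/2$, the left-hand side is also $\lesssim(\Theta_2+\Theta_3)\|A\|_s$.
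\end{Lemma}

\begin{proof}
\textit{Step 1}: We choose the masks. For each channel $j$, let $p(j)\in\{0,\dots,N\}$ minimize $|\beta j-p\,\xi_0|$. Then $p(0)=0$, and the triangle inequality gives
\begin{equation}\label{eq:sep}
|\beta j-n\xi_0|\ge\tfrac12|n-p(j)|\,\xi_0,\qquad1\le n\le N .
\end{equation}
For $y\in[0,\alpha]$ and $\lambda=(\alpha k,\beta j)$, put $d^y_\lambda=m_{p(j)}(\alpha k+y)$. This is a phase mask. With $F_v(t)=\sum_n(m_n(t)-m_n(v))e_n(t)A_n(t)$, we have
\begin{equation}\label{eq:split}
\langle\fD_0A,g_\lambda\rangle-d_\lambda^y\langle\fS A,g_\lambda\rangle=\langle F_{\alpha k+y},g_\lambda\rangle+\sum_n(m_n-m_{p(j)})(\alpha k+y)\,\langle e_nA_n,g_\lambda\rangle .
\end{equation}
Inequality \eqref{eq:sandwich} holds for each $y$. So it suffices to bound the norms $S_1$ and $S_2$ of the two terms on the right of \eqref{eq:split} in $L^2([0,\alpha];\ell^2(\Lambda))$.

\textit{Step 2}: By \eqref{eq:sampling} and Minkowski's inequality,
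\[
S_1\lesssim\sum_lg^*(l)\Big(\int_0^\alpha\sum_k\|F_{\alpha k+y}\|^2_{L^2(\alpha k+l+[0,1])}\,dy\Big)^{1/2}.
\]
The variable $v=\alpha k+y$ runs through $\R$, and $x=t-v$ lies in $[l-\alpha,l+1]$ on the domain of integration. Hence the expression in parentheses is at most $\int_{l-\alpha}^{l+1}\|\sum_n(m_n-T_xm_n)e_nA_n\|_2^2\,dx$. By (W$_s$),
\[
S_1\lesssim\sup_{x\in\R}\frac{1}{1+|x|}\Big\|\sum_n(m_n-T_xm_n)e_nA_n\Big\|_2 .
\]
By \eqref{eq:steps}, the supremum is at most $\sum_n\osc(m_n)\|A_n\|_2$. If $s>3/2$, it is also $\lesssim\Theta_2\|A\|_s$, by \eqref{eq:steps} and \eqref{eq:mult}.

\textit{Step 3}: Put $B_n(\lambda)=(1+|\beta j-n\xi_0|)^s|\langle e_nA_n,g_\lambda\rangle|$. Lemma~\ref{lem:bessel}, with the weight $(1+|\omega-n\xi_0|)^s$, gives $\|B_n\|\lesssim\|A_n\|_{H^s}$. By \eqref{eq:sep} and Minkowski's inequality in $y$,
\[
S_2\lesssim\xi_0^{-s}\,\bigg\|\sum_{n\ne p(j)}\frac{\|m_n-m_{p(j)}\|_\uloc}{|n-p(j)|^s}\,B_n(\lambda)\bigg\|_{\ell^2(\Lambda)} .
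\]
The numerators are at most $2\varepsilon$, so $S_2\lesssim\varepsilon\xi_0^{-s}\sum_n\|A_n\|_{H^s}$. They are also at most $|n-p(j)|\,\xi_0^s\Theta_3$. If $s>3/2$, then $\sum_{n\ge1}n^{2-2s}<\infty$, and the Cauchy--Schwarz inequality in $n$ gives $S_2\lesssim\Theta_3\|A\|_s$.
\end{proof}

We come to the main result.

\begin{Proposition}[Deformation Stability]\label{prop:main}
Let $N\in\mathbb N$ and $\xi_0\ge1$, and let $\sigma,\tau_1,\dots,\tau_N$ be real measurable functions with $|\sigma|\le1/2$. The following statements hold with constants independent of these data.
\begin{itemize}
\item[(a)] If $s\ge0$ and \textup{(W$_s$)} holds, then for all envelopes $A$,
\[
\|\Phi(\fD A)-\Phi(\fS A)\|\le\sqrt2\,\|\sigma\|_\infty\sum_n\|A_n'\|_2+C\sum_n\Big(\osc(m_n)\|A_n\|_2+\varepsilon\,\xi_0^{-s}\|A_n\|_{H^s}\Big).
\]
\item[(b)] If $s>3/2$ and \textup{(W$_s$)} holds, then $\kT\lesssim\Theta_1+\Theta_2+\Theta_3$.
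\item[(c)] If $s>3/2$, $g$ is a Schwartz function and \textup{(P)} holds, then
\[
\kT\asymp\Theta_1+\Theta_2+\Theta_3 .
\]
\end{itemize}
\end{Proposition}

\begin{Remark}
For windows satisfying \textup{(W$_0$)}, part (a) with $s=0$ contains both estimates of \cite[Proposition~3]{BDH}, the second up to a constant factor, since $\osc(m_n)\le2\varepsilon$. For $s>0$, the size $\varepsilon$ of the modulation enters only with the factor $\xi_0^{-s}$. Part (b) replaces the sum over the harmonics by a square sum. Part (c) says that, for each deformation, the bound in (b) is optimal up to a constant factor.
\end{Remark}

\begin{proof}
By contractivity,
\[
\|\Phi(\fD A)-\Phi(\fS A)\|\le\|\fD A-\fD_0A\|_2+\|\Phi(\fD_0A)-\Phi(\fS A)\| .
\]
So (a) and (b) follow from Lemmas~\ref{lem:env} and \ref{lem:fm}. It remains to prove the lower bound in (c). By Lemma~\ref{lem:env} and $\|m\|_\Bes\le\sqrt N$, the maps $\fS,\fD_0,\fD$ are bounded from $(H^s)^N$ to $L^2(\R)$. By density, we may therefore use all $A\in(H^s)^N$ in the definition of $\kT$.

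\textit{Step 1}: We pass to an operator on a weighted space. The weight
\[
w(\omega)=\Big(\sum_{n=1}^N(1+|\omega-n\xi_0|)^{-2s}\Big)^{-1/2}
\]
is $s$-moderate, and the Cauchy--Schwarz inequality gives $\|\fS A\|_w\le\|A\|_s$. For $f\in H_w$, define envelopes $Rf$ by
\[
\widehat{(Rf)_n}(\omega-n\xi_0)=w(\omega)^2(1+|\omega-n\xi_0|)^{-2s}\hat f(\omega).
\]
Then $\fS Rf=f$ and $\|Rf\|_s=\|f\|_w$. Thus $D=\fD R$ satisfies $\kappa_w(D)\le\kT$, and Proposition~\ref{prop:comm} gives $\Gamma_w(D)\lesssim\kT$.

If $\fS A=0$, Lemma~\ref{lem:basic} gives $\|\fD A\|_2\lesssim\|\Phi(\fD A)\|\le\kT\|A\|_s$. Applying this to $A-R\fS A$ for general $A$, we find $\|\fD-D\fS\|\lesssim\kT$.

For $z=(x,\omega)$ with $|z|\le1$, let $\Pi(z)A=(e^{-2\pi in\xi_0x}\pi(z)A_n)_n$. Then $\fS\Pi(z)=\pi(z)\fS$ and $\|\Pi(z)\|\le2^s$. From
\[
\pi(z)\fD-\fD\Pi(z)=\pi(z)(\fD-D\fS)+[\pi(z),D]\fS-(\fD-D\fS)\Pi(z)
\]
we conclude that
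\begin{equation}\label{eq:inter}
\|\pi(z)\fD A-\fD\Pi(z)A\|_2\lesssim\kT\|A\|_s,\qquad|z|\le1 .
\end{equation}

\textit{Step 2}: We bound $\Theta_1$ and $\Theta_2$. Take $A_n=c_nT_y\chi$ with $|c|=1$, so that $\|A\|_s\lesssim1$. On $[y,y+1]$, the function on the left of \eqref{eq:inter} equals
\begin{align*}
&e^{2\pi it}\big(1-e^{2\pi i\sigma(t)}\big)\sum_nc_nm_n(t)e_n(t)&&\text{for }z=(0,1),\\
&\sum_nc_ne^{-2\pi in\xi_0x}\big(m_n(t-x)-m_n(t)\big)e_n(t)&&\text{for }z=(x,0).
\end{align*}
Since $|\sigma|\le1/2$, we have $|1-e^{2\pi i\sigma}|\ge4|\sigma|$. Taking suprema over $y$, $c$ and $x$ gives $\Theta_1+\Theta_2\lesssim\kT$. By Lemma~\ref{lem:env} and contractivity, it also follows that
\begin{equation}\label{eq:fmonly}
\|\Phi(\fD_0A)-\Phi(\fS A)\|\lesssim\kT\|A\|_s\qquad\text{for all }A\in(H^s)^N .
\end{equation}

\textit{Step 3}: We bound $\Theta_3$. For $2\le n\le N$, take $A_n=T_y\chi$ and $A_{n-1}=-e_1T_y\chi$, and let the other envelopes vanish. Then $\fS A=0$, $\|A\|_s\lesssim\xi_0^s$ and $\fD_0A=(m_n-m_{n-1})e_nT_y\chi$. By \eqref{eq:fmonly} and Lemma~\ref{lem:basic}, $\|m_n-m_{n-1}\|_\uloc\lesssim\kT\xi_0^s$.

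For $n=1$, fix $y$ and choose $k$ with $|y-\alpha k|\le\alpha$. Take $A_1=\bar e_1T_{\alpha k}g$, and let the other envelopes vanish. Looking only at the $k$-th entry of the output $G_0$ in \eqref{eq:fmonly}, we see that the average
\[
\tilde m=\|g\|_2^{-2}\int m_1(v)|g(v-\alpha k)|^2\,dv
\]
satisfies $|\tilde m-1|\lesssim\kT\xi_0^s$. For $t\in[y,y+1]$, the decay of $g$ gives
\[
|m_1(t)-\tilde m|\lesssim\int|m_1(t)-m_1(t-x)|\,(1+|x|)^{-3}\,dx .
\]
By Minkowski's inequality and \eqref{eq:steps}, $\|m_1-\tilde m\|_{L^2[y,y+1]}\lesssim\Theta_2\lesssim\kT$. Hence $\|m_1-1\|_\uloc\lesssim\kT\xi_0^s$. Altogether, $\Theta_3\lesssim\kT$.
\end{proof}

For Lipschitz modulations, the bound can be expressed through the largest deviation of the instantaneous frequencies, $\rho=\max_n\|\tau_n'\|_\infty$.

\begin{Corollary}[Bounded Frequency Deviation]\label{cor:lip}
Let $s>3/2$ and assume \textup{(W$_s$)}. If the $\tau_n$ are Lipschitz functions, then, uniformly in $N$ and $\xi_0\ge1$,
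\[
\|\Phi(\fD A)-\Phi(\fS A)\|\lesssim\big(\|\sigma\|_\infty+\rho+\varepsilon\,\xi_0^{-s}\big)\|A\|_s .
\]
Under \textup{(P)}, this inequality fails for every $s\le3/2$.
\end{Corollary}

\begin{proof}
Let the $u_n$ be Lipschitz, let $I$ be an interval of length $1/\xi_0$, and put $F(t,v)=\sum_nc_nu_n(v)e_n(t)$. For $t\in I$,
\[
|F(t,t)|^2\le\frac2{|I|}\int_I|F(t,v)|^2\,dv+2|I|\int_I|\partial_vF(t,v)|^2\,dv .
\]
The $e_n$ are orthogonal on $I$, and $|I|\le1$. Hence
\[
\int_I|F(t,t)|^2\,dt\le2\sum_n|c_n|^2\big(\|u_n\|_{L^2(I)}^2+\|u_n'\|^2_{L^2(I)}\big).
\]
A unit interval is covered by adjacent intervals $I$ of total length at most $2$, so $\|u\|_\Bes\le2\max_n(\|u_n\|_\infty+\|u_n'\|_\infty)$. This gives $\Theta_1\lesssim\|\sigma\|_\infty(1+\rho)$ and $\Theta_2\lesssim\rho$. Clearly $\Theta_3\le2\varepsilon\xi_0^{-s}$, and Proposition~\ref{prop:main}(b) yields the inequality.

Now let $s\le3/2$, $N\ge2$, $\xi_0=1$ and $\tau_n=0$, and let $\sigma>0$ be constant. Take $A_{n+1}=n^{-2}\bar e_n\chi$ for $1\le n<N$, and $A_1=-\sum_{n<N}n^{-2}\chi$. Then $\fS A=0$, $\|A\|_s\lesssim\sqrt{\log N}$, and
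\[
\fD A=e_1\,\chi(\cdot+\sigma)\sum_{n<N}n^{-2}\big(e^{-2\pi in\sigma}-1\big).
\]
By Lemma~\ref{lem:basic}, $\liminf_{\sigma\to0}\|\Phi(\fD A)\|/\sigma\gtrsim\log N$. So no constant works for all $N$.
\end{proof}

\subsection{Examples}\label{sec:ex}
\noindent
In this section, $g$ is a Schwartz function and (P) holds.

\subsubsection{Phase Shifts, Detuning and Vibrato}
\noindent
Let $s>3/2$ and $\sigma=0$. The best constant that decoupling can produce is the norm of $\fD-\fS$ from $(H^s)^N$ to $L^2(\R)$. Testing with a single envelope $T_y\chi$ shows that this norm is $\gtrsim\max_n\|m_n-1\|_\uloc$. We compare it with the true constant, which is given by Proposition~\ref{prop:main} and Corollary~\ref{cor:lip}.
\begin{itemize}
\item \textit{Phase shifts:} If the $\tau_n$ are constants, then $\kT\asymp\xi_0^{-s}\max_n|m_n-m_{n-1}|$. The decoupling bound does not decrease with the pitch.
\item \textit{Detuning:} Let $\tau_n(t)=\eta_nt$ with $0<\rho=\max_n|\eta_n|\le1/2$. The shift $x=1$ gives $\Theta_2\ge4\rho$. For the first $n$ with $\eta_n\ne0$, the function $|m_n-m_{n-1}|^2=|m_n-1|^2$ has mean value $2$, so $\Theta_3\ge\sqrt2\,\xi_0^{-s}$. Hence $\kT\asymp\rho+\xi_0^{-s}$. The decoupling bound stays above a fixed positive number, however small the detuning.
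\item \textit{Vibrato:} Let $\tau_n(t)=b\sin(2\pi\nu t)$ for all $n$, with $0<b,\nu\le1/4$. Then $\|m_1-1\|_\uloc\asymp\varepsilon\asymp b$ and $\rho=2\pi b\nu$. On $[0,1]$, we have $\tau_n(t)-\tau_n(t-1)=2b\sin(\pi\nu)\cos(\pi\nu(2t-1))\asymp b\nu$, so $\Theta_2\gtrsim b\nu$. Hence $\kT\asymp b(\nu+\xi_0^{-s})$. Decoupling gives at best the order $b$.
\end{itemize}

\subsubsection{Time Warping}
\noindent
Proposition~\ref{prop:comm} also applies to deformations which act on the whole signal.

\begin{Corollary}[Time Warping]\label{cor:warp}
Let $0\le s\le1$ and $Df(t)=f(t+\tau(t))$, where $\tau$ is a real Lipschitz function with $\|\tau'\|_\infty\le1/2$. Then, with the convention $0^0=0$,
\[
\sup_{f\ne0}\frac{\|\Phi(Df)-\Phi(f)\|}{\|f\|_{H^s}}\asymp\min(1,\|\tau\|_\infty)+\osc(\tau)^s .
\]
\end{Corollary}

\begin{proof}
Write $\eta=\min(1,\|\tau\|_\infty)$, $\delta=\osc(\tau)\le1/2$ and $\psi_x(t)=t+\tau(t+x)$. We estimate $\Gamma=\Gamma_w(D)$ and $\iota_w(D)$ for $w(\omega)=(1+|\omega|)^s$. A direct computation gives
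\begin{equation}\label{eq:warpcomm}
[M_\omega,D]f=(1-e^{2\pi i\omega\tau})M_\omega Df,\qquad T_{-x}[T_x,D]f=f\circ\psi_0-f\circ\psi_x .
\end{equation}

\textit{Step 1}: We prove the upper bound. Let $\psi,\tilde\psi$ be Lipschitz maps with derivatives in $[1/2,3/2]$. Then $\|f\circ\psi-f\circ\tilde\psi\|_2\le2\sqrt2\|f\|_2$. Integrating along the convex combinations of $\psi$ and $\tilde\psi$ gives the second bound $\sqrt2\|\psi-\tilde\psi\|_\infty\|f'\|_2$. By interpolation, $\|[T_x,D]\|_{H^s\to L^2}\lesssim\delta^s$ for $|x|\le1$. Also $\|[M_\omega,D]\|_{H^s\to L^2}\lesssim\eta$ for $|\omega|\le1$. Hence $\Gamma\lesssim\eta+\delta^s$.

For $\lambda=(x,\omega)$, the number $e^{2\pi i\omega\tau(x)}$ belongs to $\T_\lambda$, and
\[
\|Dg_\lambda-e^{2\pi i\omega\tau(x)}g_\lambda\|_2\le\|DT_xg-T_xg\|_2+\big\|\big(e^{2\pi i\omega(\tau-\tau(x))}-1\big)T_xg\big\|_2\lesssim\eta+\delta^sw(\lambda).
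\]
For the first term we used the two bounds above, with $\psi=\psi_0$ and $\tilde\psi(t)=t$. For the second we used \eqref{eq:steps} and $|e^{iv}-1|\le2|v|^s$. Thus $\iota_w(D)\lesssim\eta+\delta^s$.

\textit{Step 2}: We prove the lower bound. Fix $h\ne0$ in $\mathcal C_c^\infty(-\frac14,\frac14)$. If $\delta>0$, choose $t_0$ and $|x|\le1$ with $\delta_0=|\psi_x(t_0)-\psi_0(t_0)|\ge\delta/2$, and put $f(v)=h((v-\psi_0(t_0))/\delta_0)$. If $f(\psi_0(t))\ne0$, then $|t-t_0|<\delta_0/2$. This implies $|\psi_x(t)-\psi_0(t_0)|>\delta_0/4$, so $f(\psi_x(t))=0$. By \eqref{eq:warpcomm},
\[
\|[T_x,D]f\|_2\ge\|f\circ\psi_0\|_2\gtrsim\|f\|_2\gtrsim\delta^s\|f\|_{H^s}.
\]
Hence $\Gamma\gtrsim\delta^s$.

Next let $t_0$ be arbitrary, and choose $\omega\in[0,1]$ with $|1-e^{2\pi i\omega\tau(t_0)}|\ge\min(1,|\tau(t_0)|)$. For $f=T_{\psi_0(t_0)}h$, the function $Df$ is supported in $|t-t_0|\le1/2$, where $|\tau(t)-\tau(t_0)|\le\delta$. The first formula in \eqref{eq:warpcomm} gives $\min(1,|\tau(t_0)|)\lesssim\Gamma+\delta\lesssim\Gamma$. Thus $\eta\lesssim\Gamma$, and Proposition~\ref{prop:comm} completes the proof.
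\end{proof}

\section{Discussion and Future Work}
\noindent
We have determined the stability constant of GS, up to constant factors, for envelope changes and frequency modulations of tones, and for all bounded linear deformations of the spaces $H_w$. In both settings, the approximate invariances come from slowly varying phase factors in the first layer. The deeper layers enter the proofs only through \eqref{eq:sandwich}. All results therefore hold, with the same constants, for every truncation of the network that retains the outputs with $\ell\le1$.

Some questions remain. The upper bounds apply in particular to nonnegative envelopes, but the lower bound in Proposition~\ref{prop:main}(c) uses complex ones. We do not know whether nonnegative envelopes already attain the same order for every deformation. The constant in Lemma~\ref{lem:moduli} comes from a compactness argument, and an explicit value would show how the lower bounds depend on the pooling length. Finally, it would be of interest to find a counterpart of Proposition~\ref{prop:comm} for mel and wavelet filter banks, where the deeper layers can be expected to matter.

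\begin{thebibliography}{99}
\bibitem{Mallat} S.~Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65:1331--1398, 2012.
\bibitem{AM} J.~And\'en and S.~Mallat. Deep scattering spectrum. \emph{IEEE Trans. Signal Process.}, 62:4114--4128, 2014.
\bibitem{WB} T.~Wiatowski and H.~B\"olcskei. A mathematical theory of deep convolutional neural networks for feature extraction. \emph{IEEE Trans. Inform. Theory}, 64:1845--1866, 2018.
\bibitem{BDH} R.~Bammer, M.~D\"orfler and P.~Harar. Gabor frames and deep scattering networks in audio processing. arXiv:1706.08818.
\bibitem{GWB} P.~Grohs, T.~Wiatowski and H.~B\"olcskei. Deep convolutional neural networks on cartoon functions. In \emph{Proc. IEEE Int. Symp. Information Theory}, 2016.
\bibitem{CL} W.~Czaja and W.~Li. Analysis of time-frequency scattering transforms. \emph{Appl. Comput. Harmon. Anal.}, 47:149--171, 2019.
\bibitem{NT2} F.~Nicola and S.~I.~Trapasso. Generalized moduli of continuity under irregular or random deformations via multiscale analysis. \emph{Inf. Inference}, 14(2), 2025.
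\bibitem{NT1} F.~Nicola and S.~I.~Trapasso. Stability of the scattering transform for deformations with minimal regularity. \emph{J. Math. Pures Appl.}, 180:122--150, 2023.
\bibitem{GT} M.~Getter and S.~I.~Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
\bibitem{Gro} K.~Gr\"ochenig. \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.
\bibitem{Janssen} A.~J.~E.~M.~Janssen. Duality and biorthogonality for Weyl--Heisenberg frames. \emph{J. Fourier Anal. Appl.}, 1:403--436, 1995.
\bibitem{OT} T.~Oikhberg and P.~Tradacete. Almost band preservers. arXiv:1610.02557.
\bibitem{RdF} J.~L.~Rubio de Francia. Factorization theory and $A_p$ weights. \emph{Amer. J. Math.}, 106:533--547, 1984.
\bibitem{Pisier} G.~Pisier. \emph{Factorization of Linear Operators and Geometry of Banach Spaces}. CBMS Regional Conference Series 60, American Mathematical Society, 1986.
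\bibitem{Battle} G.~Battle. Heisenberg proof of the Balian--Low theorem. \emph{Lett. Math. Phys.}, 15:175--177, 1988.
\bibitem{Luef} F.~Luef. The Balian--Low theorem and noncommutative tori. \emph{Expo. Math.}, 36:221--227, 2018.
\bibitem{BC} C.~A.~Berger and L.~A.~Coburn. Toeplitz operators on the Segal--Bargmann space. \emph{Trans. Amer. Math. Soc.}, 301:813--829, 1987.
\end{thebibliography}

\end{document}
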